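# Limits of single-problem formulations of robust predictive control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive control barrier functions (PCBFs) steer a disturbed system to a safe set, and keep it there, by solving two optimisation problems per time step. A multiobjective variant solves only one and still converges. We show that it can violate the constraints again after reaching the safe set, and we determine how far this *relapse* can be reduced without changing the safety filter cost. We first consider all formulations whose constraints are chosen before the state is measured and are jointly convex in the state and the decision variables. For a scalar integrator with disturbance bound $1$, state and input bounds $1+r$ with $0<r\le 1/3$, and a distant initial state, the least relapse of a convergent formulation is exactly $6-4\sqrt2-r$. For a six-state linear system with small constraint tightening, the unavoidable relapse comes arbitrarily close to the initial PCBF value, which the multiobjective variant never exceeds. For a family of systems with nonconvex state constraints, the same holds for all formulations with a polynomial-size feasibility test, unless the polynomial hierarchy collapses. For linear systems with polyhedral data, dual variables and one bilinear constraint remove the relapse.

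## 1 Introduction

A safety filter changes the input proposed by an operator or a learning algorithm as little as the constraints allow. If the system starts in an unsafe state, the filter has two duties: it should bring the state to a safe set, and it should keep the state there once it has arrived. A vehicle that has returned to its lane should not be allowed to leave it again.

Predictive control barrier functions (PCBFs) [2] fulfil both duties with two optimisation problems per time step. The first minimises the predicted constraint violation, and the second optimises the primary objective. Didier and Zeilinger [1] made this method robust to bounded disturbances. They also replaced the first problem by a decrease constraint relative to a warmstart, and proved that the resulting multiobjective scheme converges to the safe set. They describe its stability guarantees as the same as those of the two-step scheme [1, Section 5].

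The guarantees differ in one respect. A favourable disturbance can move the state into the safe set while the warmstart still predicts a violation, and the multiobjective scheme may then let the state leave. This is consistent with the convergence theorem in [1]. We ask whether a better single optimisation problem could prevent it.

*Contributions.* We call the largest constraint violation after a visit to the safe set the *relapse*. All lower bounds concern schemes that keep the safety filter cost. We call such a scheme *convex* if its constraints are chosen before the state is measured and are jointly convex in the state and the decision variables. Their size, and the computation used to choose them, are unrestricted. For linear systems with convex data, this class contains the multiobjective scheme with any weights, tightening and decrease rate.

- For a scalar integrator with small margins, we find the exact minimal relapse of convergent convex schemes and the order of the unavoidable number of exits. If the margin is below $1/6$ of the disturbance bound, no convex scheme makes any closed subset of the constraints both attractive and invariant (Theorem 1).
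- The relapse of the multiobjective scheme is at most the initial PCBF value $h(x_0)$. No convex scheme improves this by a constant factor. A six-state example shows this for arbitrarily small disturbances, provided the tightening is small enough (Theorem 2).
- With nonconvex state constraints and growing dimension, the same limit applies to every scheme with a polynomial-size feasibility test, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. This holds even if the problem is solved to global optimality (Theorem 3).
- For linear systems with polyhedral data, a single problem that is convex for each fixed state has zero relapse (Proposition 1).

*Related work.* Obtaining guarantees from feasibility alone goes back to suboptimal model predictive control [3, 4]. For a setpoint, stability that is uniform in time is recovered by an additional warmstart built from the terminal controller [4, 5, 6]. Milios et al. [6] explicitly separate this property from bounded convergence, and their distinction is the closest precedent for our question. These works give sufficient conditions. We are not aware of earlier lower bounds for single-problem formulations. A single-stage formulation has also been suggested for distributed PCBFs [7, Remark III.4].

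Affine policies are worst-case optimal in a class of scalar robust control problems [8], and worst-case optimal decisions can perform needlessly badly in other scenarios [9]. Theorems 1 and 2 quantify an effect of this kind for arbitrary convex constraints. If the cost may be designed as well, parametric convex programs can produce every continuous control law [10], so our restriction on the cost matters. The hardness results in [12, 13] concern the verification of a given barrier function or set, whereas Theorem 3 concerns the existence of a formulation. Its last step follows the standard argument that total search problems are not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ [14].

*Notation.* We write $[t]_+=\max\{0,t\}$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. Bold letters denote predicted sequences. The section of a set $\mathcal F$ of pairs is $\mathcal F(x)=\{u\mid (x,u)\in\mathcal F\}$.

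## 2 Preliminaries and Problem Statement

Linear dynamics suffice for all our examples. We consider
$$x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad u_k\in\mathcal U,\quad w_k\in\mathcal W,$$
with state constraints $\mathcal X=\{x\in\mathbb R^n\mid c_x(x)\le0\}$ for a scalar function $c_x$. The constraint violation is $\ell(x)=[c_x(x)]_+$.

**Assumption 1.** The sets $\mathcal U$ and $\mathcal W$ are compact, and $0$ is an interior point of $\mathcal W$. The function $c_x$ is continuous and has compact sublevel sets.

**Definition 1.** Fix $x_0$. A *scheme* chooses at each time $k$ a set $\mathcal F_k\subseteq\mathbb R^n\times\mathcal U$. This set may depend in any way on the system, on $x_0$, and on all states, proposals and decisions at times before $k$. Given $x_k$ and a proposed input $p_k$, the scheme applies
$$u_k\in\operatorname*{arg\,min}_{u\in\mathcal F_k(x_k)}\|u-p_k\|.\tag{1}$$
A *run* is a closed-loop trajectory for some disturbances and proposals. Problem (1) must have a solution along every run. The scheme is *convex* if every $\mathcal F_k$ is closed and convex.

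Predicted states, slacks and other auxiliary variables are allowed, since $\mathcal F_k$ is what remains after they are projected out. The set $\mathcal F_k$ does not depend on $w_{k-1}$, so it must serve all states that can occur at time $k$.

**Definition 2.** The *relapse* of a scheme with respect to a safe set $\mathcal S\subseteq\mathcal X$ is
$$R=\sup\{\ell(x_j)\mid x_k\in\mathcal S\text{ for some }k\le j\},$$
where the supremum is over all runs and times, and $\sup\emptyset=0$. An *exit* is a time $k$ with $x_k\in\mathcal S$ and $x_{k+1}\notin\mathcal X$. The scheme is *convergent* if the distance from $x_k$ to $\mathcal S$ tends to zero along every run.

The problem is to determine how small $R$ can be when $\mathcal S$ is the PCBF safe set. Section 3 recalls this set. Section 4 treats convex schemes, Section 5 treats general schemes, and Section 6 gives an example.

## 3 Preliminaries on Robust Predictive Control Barrier Functions

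This section restates the construction of [1], which uses the tubes of [16]. Fix a horizon $N\ge2$, a weight $\alpha_f>0$ and tightenings $0=\Delta_0<\dots<\Delta_{N-1}=:\bar\Delta$.

**Assumption 2.** A nonempty compact set $\mathcal E$ and a gain $K$ satisfy $(A+BK)\mathcal E\oplus G\mathcal W\subseteq\mathcal E$. Put
$$\bar c(z)=\max_{e\in\mathcal E}c_x(z+e),\qquad \mathcal V=\mathcal U\ominus K\mathcal E.$$
There are a continuous function $h_f$ with $h_f(0)\le0$, a level $\gamma_f>0$ and a gain $K_f$ such that $\mathcal D_f=\{z\mid h_f(z)\le\gamma_f\}$ is compact and, for all $z\in\mathcal D_f$,
$$K_fz\in\mathcal V,\qquad \bar c(z)\le-\bar\Delta,\qquad h_f((A+BK_f)z)\le h_f(z)/2 .$$

Assumptions 1 and 2 imply the assumptions of [1], after padding $w$ with unused components. All examples below are therefore admissible there.

A *plan* at $x$ is a triple $(\boldsymbol z,\boldsymbol v,\boldsymbol\xi)$ with $\boldsymbol\xi\ge0$ such that, for $0\le i<N$,
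$$\begin{gathered}x-z_0\in\mathcal E,\qquad z_{i+1}=Az_i+Bv_i,\qquad v_i\in\mathcal V,\\ \bar c(z_i)+\Delta_i\le\xi_i,\qquad h_f(z_N)\le\xi_N.\end{gathered}\tag{2}$$
Its input is $u=v_0+K(x-z_0)$, and its value is $\tilde h(\boldsymbol\xi)=\alpha_f\xi_N+\sum_{i<N}\xi_i$. The robust PCBF $h(x)$ is the least value of a plan at $x$. The safe set and the domain are
$$\mathcal S=\{x\mid h(x)=0\},\qquad\mathcal D=\{x\mid h(x)\le\alpha_f\gamma_f\}.$$

The *warmstart* of a plan with $z_N\in\mathcal D_f$ drops the first step and appends the input $K_fz_N$. Its slacks are
$$\tilde\xi_i=[\xi_{i+1}+\Delta_i-\Delta_{i+1}]_+\ \ (i\le N-2),\qquad\tilde\xi_{N-1}=0,\qquad\tilde\xi_N=[h_f((A+BK_f)z_N)]_+ .$$
We use the shifted index $i+1$, as in [2], where [1] prints $i$. By Assumption 2, the warmstart is a plan at every possible successor state.

The *two-step scheme* [1, Algorithm 1] computes slacks of value $h(x_k)$ and then optimises the primary objective with those slacks fixed. The *multiobjective scheme* [1, Algorithm 2] optimises it over all plans that satisfy
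$$\tilde h(\boldsymbol\xi_k)\le\beta_k,\qquad\beta_0=h(x_0),\qquad\beta_{k+1}=(1-c_\alpha)\tilde h(\tilde{\boldsymbol\xi}_{k+1})+c_\alpha\tilde h(\boldsymbol\xi_k).\tag{3}$$
Here $c_\alpha\in[0,1)$, and $\tilde{\boldsymbol\xi}_{k+1}$ is the warmstart slack of the plan chosen at time $k$. The next lemma collects facts from the proofs in [1, 2].

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $x_0\in\mathcal D$. Suppose that the input of some plan satisfying (3) is applied at each time. Then $h(x_k)\le\beta_k$, so such a plan always exists. Moreover, $\tilde h(\boldsymbol\xi_k)\to0$, and for $j\ge k$,*
$$\ell(x_j)\le h(x_j)\le\tilde h(\boldsymbol\xi_j)\le\tilde h(\boldsymbol\xi_k)\le h(x_0).\tag{4}$$

*Proof.* A plan of value at most $\alpha_f\gamma_f$ has $z_N\in\mathcal D_f$. With $\delta=\min_i(\Delta_{i+1}-\Delta_i)$, its warmstart satisfies
$$\tilde h(\boldsymbol\xi)-\tilde h(\tilde{\boldsymbol\xi})\ge\xi_0+\sum_{i=1}^{N-1}\min\{\xi_i,\delta\}+\frac{\alpha_f\xi_N}2\ge\min\{\delta,\tilde h(\boldsymbol\xi)/2\}.$$
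By induction,
$$h(x_{k+1})\le\tilde h(\tilde{\boldsymbol\xi}_{k+1})\le\beta_{k+1}\le\tilde h(\boldsymbol\xi_k)-(1-c_\alpha)\min\{\delta,\tilde h(\boldsymbol\xi_k)/2\}.$$
Finally, every plan at $x$ has $c_x(x)\le\bar c(z_0)\le\xi_0$, so $\ell\le h$. ∎

By (4), the two-step scheme has $R=0$ and the multiobjective scheme has $R\le h(x_0)$.

If $c_x$, $h_f$, $\mathcal U$ and $\mathcal E$ are convex, then (2) and (3) define a compact convex set of tuples $(x,\boldsymbol z,\boldsymbol v,\boldsymbol\xi)$. For $k\ge1$, this set is known before $x_k$ is measured. Its linear image in $(x,u)$ is $\mathcal F_k$, so the multiobjective scheme with the cost (1) is a convex scheme.

## 4 Lower Bounds for Convex Formulations

In this section, we show that a convex set of state-input pairs cannot reproduce a saturation. Cancelling a quantity $t$ requires $u=-t$ up to the input bound, and the input cannot follow $t$ beyond that bound. Convexity spreads the resulting error to values of $t$ that could have been cancelled exactly.

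**Lemma 2.** *Let $F\subseteq\mathbb R\times[-s,s]$ be closed and convex, with $F(t)\neq\emptyset$ for $t\in[t_0,t_1]$. Let $u(t)$ be the element of $F(t)$ of least modulus, and let $Y(t)=t+u(t)$. Then $Y$ is continuous on $[t_0,t_1]$. For $t=\theta t_0+(1-\theta)t_1$ with $\theta\in[0,1]$,*
$$\max\{|Y(t_0)|,|Y(t)|\}\ge\min\Big\{t,\ \frac{1-\theta}{1+\theta}(t_1-s)\Big\}.\tag{5}$$

*Proof.* The function $\max F(t)$ is concave and upper semicontinuous on a compact interval, and hence continuous. The function $\min F(t)$ is continuous by symmetry. The input $u(t)$ is the median of these two numbers and $0$, so it is continuous too.

Let $M$ be the left side of (5). The point $\hat u=\theta u(t_0)+(1-\theta)u(t_1)$ lies in $F(t)$, and
$$t+\hat u=\theta Y(t_0)+(1-\theta)Y(t_1)\ge-\theta M+(1-\theta)(t_1-s).$$
If $u(t)\ge0$, then $M\ge t$. Otherwise $u(t)=\max F(t)\ge\hat u$. In that case $M\ge t+\hat u$, which gives $(1+\theta)M\ge(1-\theta)(t_1-s)$. ∎

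For $b\in[0,2]$, define
$$\phi(b)=\frac{b(2-b)}{2+b}=6-(2+b)-\frac8{2+b}.$$
Its maximum is $\phi^*=6-4\sqrt2\approx0.343$, attained at $b^*=2\sqrt2-2$. Also,
$$b-b^2\le\phi(b)\le\frac b{1+b}.\tag{6}$$
Let $0<b\le2\omega$ and $\omega\le s$. On $[t_0,t_1]=[s+b-2\omega,\ s+b]$, with $t=s$ and $\theta=b/(2\omega)$, Lemma 2 gives
$$\max\{|Y(t_0)|,|Y(s)|\}\ge\omega\,\phi(b/\omega).\tag{7}$$

### 4.1 The scalar integrator

Let $r>0$ and $s=1+r$, and consider
$$x_{k+1}=x_k+u_k+w_k,\qquad|w_k|\le1,\qquad|u_k|\le s,\qquad c_x(x)=|x|-s.\tag{8}$$
Assumptions 1 and 2 hold with $\mathcal E=[-1,1]$, $K=K_f=-1$, $h_f(z)=|z|-r/4$, $\gamma_f=r/4$ and any $\bar\Delta\le r/2$. Here $\mathcal V=[-r,r]$ and $\bar c(z)=|z|-r$.

Every $x\in\mathcal X$ is within distance $1$ of some $z_0\in[-r,r]$. The input $v_0=-z_0$, followed by zero inputs, gives a plan of value zero. Hence $\mathcal S=\mathcal X=[-s,s]$. Any $x_0$ lies in $\mathcal D$ if $N\ge(|x_0|-1)/r$ and $\alpha_f$ is large. The two-step scheme is then convergent and has no exits.

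**Theorem 1.** *Consider (8) with $0<r\le1/3$ and $x_0\ge3+2r$.*

*(i) The least relapse of a convergent convex scheme is exactly $6-4\sqrt2-r$.*

*(ii) Every convergent convex scheme has a run with at least $\lfloor1/(4\sqrt r)\rfloor$ exits. Some scheme attaining the minimum in (i) has at most $2/\sqrt r+1$ exits in every run.*

*(iii) If $r<1/6$, there is no convex scheme with a nonempty closed set $\mathcal T\subseteq\mathcal X$ such that every run converges to $\mathcal T$ and no run leaves $\mathcal T$ after entering it.*

*The lower bounds and (iii) remain valid if only the proposals $p_k\equiv0$ occur.*

*Proof.* We first describe two ways of extending a run. We use them to prove the lower bounds and (iii), and then construct a scheme for the upper bounds. For $k\ge1$, put
$$y_k=x_{k-1}+u_{k-1},\qquad b_k=|y_k|-r.$$
The possible states at time $k$ form the interval $[y_k-1,y_k+1]$, and $b_1\ge x_0-s-r\ge2$. In parts 1) to 4), let $p_k\equiv0$. Then Lemma 2 applies to $\mathcal F_k$ on this interval, with $y_{k+1}=Y(x_k)$. If $y_k<0$, we apply it after the reflection $(x,u)\mapsto(-x,-u)$, so we may assume $y_k>0$ whenever we use it.

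*1) Two extensions of a run.* The outward disturbance $w_{k-1}=\operatorname{sign}y_k$, with $\operatorname{sign}0=1$, gives
$$\ell(x_k)=[b_k]_+,\qquad b_{k+1}\ge b_k-r.\tag{9}$$
If it is applied forever, convergence forces $\limsup_k b_k\le0$. Stopping at the first time at which $b_j\le\lambda$ gives the first extension.

**(A)** If $b_k\ge\lambda>0$, the run can be continued to a time $j\ge k$ with $b_j\in(\lambda-r,\lambda]$.

If $b_k\in(0,2]$, the interval of possible states is $[s+b_k-2,\ s+b_k]$. Its left endpoint and the point $s$ both lie in $\mathcal S$. Inequality (7) with $\omega=1$ gives the second extension.

**(B)** If $b_k\in(0,2]$, some $w_{k-1}$ gives $x_k\in\mathcal S$ and $b_{k+1}\ge\phi(b_k)-r$.

*2) Size of the relapse.* Use (A) with $\lambda=2$ to reach $y_k\in(2,2+r]$. The state $y_k-1$ lies in $\mathcal S$. If $|Y(y_k-1)|\ge\phi^*$, choose this state and then the outward disturbance. By (9), $R\ge\phi^*-r$.

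Otherwise,
$$Y(y_k-1)<\phi^*<b^*+r<2-r<Y(y_k+1).$$
Since $Y$ is continuous, some $w_{k-1}$ gives $y_{k+1}=b^*+r$, that is, $b_{k+1}=b^*$. Now (B), followed by the outward disturbance, gives $R\ge\phi^*-r$.

*3) Number of exits.* Suppose that $b_k\ge\lambda$, where $4r\le\lambda\le\sqrt r$. Use (A) to reach $b_j\in(\lambda-r,\lambda]$, and then use (B). By (6), we obtain $x_j\in\mathcal S$ and
$$b_{j+1}\ge b_j-b_j^2-r>\lambda-3r>0.$$
The outward disturbance then produces an exit and leaves $b_{j+2}\ge\lambda-4r$. Starting from $\lambda=\sqrt r$, this can be done $\lfloor1/(4\sqrt r)\rfloor$ times.

*4) Other target sets.* Suppose that a scheme and a set $\mathcal T$ as in (iii) exist. The function $y\mapsto\max_{|w|\le1}\operatorname{dist}(y+w,\mathcal T)$ is continuous and coercive, so it attains its minimum. This minimum is zero, because otherwise the disturbance could prevent convergence. Hence $\mathcal T$ contains an interval of length $2$. Since $\mathcal T\subseteq[-s,s]$, it follows that $[r-1,1-r]\subseteq\mathcal T$.

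The scheme is convergent, so (A) with $\lambda=1$ leads to $y_k\in(1,1+r]$. The points $t_0=y_k-1$ and $t=1-r$ are possible values of $x_k$, and both lie in $\mathcal T$. Apply (5) with $t_1=y_k+1$ and $\theta=(y_k+r)/2\le(1+2r)/2$. For one of the two points,
$$|y_{k+1}|\ge\frac{(1-2r)(1-r)}{3+2r}>r,$$
where the last inequality is equivalent to $r<1/6$. The outward disturbance then gives $x_{k+1}\notin\mathcal X$, a contradiction.

*5) An optimal scheme.* Apply $u_0=-s$. For $k\ge1$, let $\mathcal F_k$ be the graph over $[y_k-1,y_k+1]$ of the following affine law, reflected if $y_k<0$.

- If $b_k\le0$, set $u=-x$. This is admissible, and $y_{k+1}=0$.
- If $b_k>2$, set $u=-s$. Then $x_k\notin\mathcal S$ and $y_{k+1}\in[b_k-2,b_k]$.
- If $0<b_k\le2$, let $x+u$ be the affine function of $x$ with value $-\phi(b_k)$ at $y_k-1$ and value $b_k$ at $y_k+1$.

In the last case, the inputs at the endpoints are $1-r-4b_k/(2+b_k)$ and $-s$. Both lie in $[-s,s]$, so the law is admissible. The function $x+u$ is increasing, and its value at $x=s$ is
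$$-\frac{b_k}2\phi(b_k)+\Big(1-\frac{b_k}2\Big)b_k=\phi(b_k).$$
Thus $|y_{k+1}|\le b_k$ always, and $|y_{k+1}|\le\phi(b_k)$ if $x_k\in\mathcal S$.

In all three cases, $b_{k+1}\le[b_k]_+-r$. Since $\ell(x_k)\le[b_k]_+$, the scheme is convergent. After a visit to $\mathcal S$, all later $b_j$ are at most $\phi^*-r$. This completes the proof of (i).

An exit at time $k$ requires $0<b_k\le2$ and $0<b_{k+1}\le\phi(b_k)$. By (6), it follows that $1/b_{k+1}\ge1/b_k+1$. The sequence $b_k$ decreases while it is positive, so it is at most $1/J$ after $J$ exits. Each further exit reduces it by at least $r$ and leaves it positive. There are therefore at most $J+1/(Jr)$ exits, and $J=\lceil1/\sqrt r\rceil$ completes the proof of (ii). ∎

### 4.2 Worst-case optimality of the multiobjective scheme

In Theorem 1, the disturbance uses most of the input range. The next example shows that large disturbances are not the cause of the relapse. Let $x=(a,a',d,d',q,q')\in\mathbb R^6$ and
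$$\begin{gathered}x^+=(0,\ a,\ 0,\ d+w,\ a'+d'+u,\ a'-d'-u),\\ |u|\le1,\qquad|w|\le\omega,\qquad c_x(x)=\|x\|_\infty-2,\end{gathered}\tag{10}$$
where $0<\omega\le1/2$. With the fourth unit vector $e_4$, take $\mathcal E=\{te_4\mid|t|\le\omega\}$ and $K=-e_4^\top$. Then $(A+BK)e_4=0$ and $\mathcal V=[\omega-1,1-\omega]$.

The matrix $A$ satisfies $A^3=0$. Hence the norm $V(z)=\max_{0\le i\le2}2^i\|A^iz\|_\infty$ satisfies $V(Az)\le V(z)/2$. We use the design
$$h_f=V-\tfrac14,\quad\gamma_f=\tfrac14,\quad K_f=0,\quad N\ge3,\quad\bar\Delta\le\tfrac12,\quad\alpha_f\ge6.\tag{11}$$
Since $\|z\|_\infty\le1/2$ on $\mathcal D_f$, Assumptions 1 and 2 hold.

**Theorem 2.** *Consider (10) with the design (11). For every $\eta\in(0,\omega]$, there is an $x_0\in\mathcal D$ with $h(x_0)\le\eta$ from which every convex scheme has*
$$R\ge\omega\,\phi(\eta/\omega)-\bar\Delta.\tag{12}$$
*In particular, if $\varepsilon\in(0,1)$ and $\bar\Delta\le\varepsilon^2\omega/4$, there is an $x_0\in\mathcal D\setminus\mathcal S$ from which every convex scheme has $R\ge(1-\varepsilon)h(x_0)$.*

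*Proof.* Let $\rho=2-\bar\Delta\ge3/2$ and $x_0=(\rho,0,1-\omega+\eta,0,0,0)$. A stage $i<N$ needs no slack if $\|\cdot\|_\infty\le\rho$ on $z_i\oplus\mathcal E$.

*1) The initial value.* Take $z_0=x_0$ and $v_1=\omega-1$, with all other nominal inputs zero. Then
$$z_1=(0,\rho,0,1-\omega+\eta,0,0),\qquad z_2=(0,0,0,0,\rho+\eta,\rho-\eta),$$
and $z_i=0$ for $i\ge3$. Since $1+\eta\le\rho$, only stage $2$ can need a slack, and $\xi_2=\eta$ suffices. Hence $h(x_0)\le\eta$ and $x_0\in\mathcal D$.

*2) Entry into the safe set.* Whatever input $u_0$ is applied,
$$x_1=(0,\rho,0,t,u_0,-u_0),$$
where the disturbance selects $t\in[1+\eta-2\omega,\ 1+\eta]$. All these values of $t$ are positive. If $t\le1$, take $z_0=x_1-\omega e_4$ and $v_0=\omega-t\in\mathcal V$, followed by zero inputs. Then $z_1=(0,0,0,0,\rho,\rho)$ and $z_2=0$. No stage needs a slack, so $x_1\in\mathcal S$.

*3) The relapse.* The last two coordinates of $x_2$ are $\rho\pm(t+u_1)$. Therefore $\ell(x_2)\ge|t+u_1|-\bar\Delta$. The pairs $(t,u)$ with $(x_1,u)\in\mathcal F_1$ form a closed convex set. For $p_1=0$, inequality (7) with $s=1$ and $b=\eta$ provides a possible value $t\le1$ with $|t+u_1|\ge\omega\phi(\eta/\omega)$. This proves (12).

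For the last claim, take $\eta=\varepsilon\omega/2$. By (6),
$$R\ge\eta-\eta^2/\omega-\bar\Delta\ge(1-\varepsilon)\eta\ge(1-\varepsilon)h(x_0).$$
The multiobjective scheme is convex and has $R\le h(x_0)$, so $h(x_0)\ge(1-\varepsilon)\eta>0$. ∎

**Remark 1.** The choice $\eta=b^*\omega$ in (12) gives $R\ge(6-4\sqrt2)\,\omega-\bar\Delta$. For this system, a convex scheme can avoid relapse only if the tightening is proportional to the disturbance, although the tube already accounts for that disturbance. The two-step scheme works with any positive tightening.

## 5 Formulations without Joint Convexity

In this section, the constraints may depend on the measured state in a nonconvex way. This removes the relapse for polyhedral problems. For nonconvex state constraints, we then give a lower bound on the size of any formulation that removes it.

Suppose first that $c_x$ and $h_f$ are maxima of finitely many affine functions, and that $\mathcal U$ and $\mathcal E$ are polytopes. Collect a plan in a vector $\zeta$. Then (2) has the form $E\zeta\ge Hx+g$, and the value of the plan is $c^\top\zeta$. Fix $\Lambda\ge1$. Using the standard primal-dual description of a linear program, we add to the multiobjective problem a decision variable $\mu$ and the constraints
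$$\mu\ge0,\qquad E^\top\mu=c,\qquad c^\top\zeta\le\Lambda\,\mu^\top(Hx_k+g).\tag{13}$$
These constraints are linear for each fixed $x_k$. The last one is bilinear in $(x_k,\mu)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold with polyhedral data as above, and let $x_0\in\mathcal D$. The multiobjective problem with (13) is recursively feasible, $h(x_k)\to0$, and $h(x_j)\le\Lambda h(x_k)$ for all $j\ge k$. In particular, $R=0$.*

*Proof.* The linear program defining $h(x_k)$ is feasible and bounded below. By strong duality,
$$h(x_k)=\max\{\mu^\top(Hx_k+g)\mid\mu\ge0,\ E^\top\mu=c\}.$$
Hence (13) holds for some $\mu$ exactly when $\tilde h(\boldsymbol\xi_k)\le\Lambda h(x_k)$. A plan of value $h(x_k)$ satisfies this inequality and, by Lemma 1, also (3). The remaining claims follow from Lemma 1. ∎

We now replace the polytope by a cube from which axis-parallel boxes have been removed. Let $m\ge3$. Number the $L=8\binom m3$ clauses that consist of three literals on distinct variables out of $m$. For $q\in\mathbb R^m$, assign the value $q_i$ to the $i$th positive literal and $-q_i$ to its negation. Let $C_j(q)$ be the largest value of a literal in clause $j$.

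The state is $x=(a,a',a'',d,d',q)$, with scalars $a,a',a''$ and vectors $d,d'\in\mathbb R^L$, $q\in\mathbb R^m$. The system is
$$\begin{gathered}x^+=(0,\ a,\ a',\ w,\ d,\ u),\qquad u\in[-2,2]^m,\qquad w\in[-1,1]^L,\\ c_x(x)=\max\Big\{\|x\|_\infty-4,\ \max_j\min\{a''-1,\ d'_j,\ 1-C_j(q)\}\Big\},\end{gathered}\tag{14}$$
with $x_0=(2,0,0,0,0,0)$. Take $K=0$ and
$$\mathcal E=\{(0,0,0,d,d',0)\mid\|d\|_\infty\le1,\ \|d'\|_\infty\le1\}.$$
Again $A^3=0$, and Assumptions 1 and 2 hold with the design (11). The plan with $z_0=x_0$ and zero inputs needs a slack only at stage $2$, where $\bar c\le1$. Thus $h(x_0)\le1+\bar\Delta$ and $x_0\in\mathcal D$.

**Definition 3.** Consider a scheme for (14), and fix $p_0=0$. This determines $u_0$ and $\mathcal F_1$. A *feasibility test of size $T$* is a Boolean circuit with at most $T$ gates and inputs. It reads $w_0\in\{-1,1\}^L$, a rational vector $u$ in signed binary notation, and auxiliary bits. For each $w_0$, it must accept at least one $u$ with some auxiliary bits, and every accepted $u$ must lie in $\mathcal F_1(x_1)$.

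The auxiliary bits represent the remaining decision variables. A test of polynomial size exists whenever the constraints can be checked in polynomial time and admit a feasible point of polynomial bit length. This covers linear constraints with binary variables and rational data of polynomial length. It also allows dual variables, and warmstarts computed from $x_1$ in polynomial time. The effort spent on finding the circuit or on solving (1) is not restricted.

**Theorem 3.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every polynomial $P$, there are infinitely many $m$ such that every scheme for (14), with the design (11) and a feasibility test of size $P(m)$, has*
$$R\ge1\ge\frac{h(x_0)}{1+\bar\Delta}.$$

The assumption holds unless the polynomial hierarchy collapses to its third level [15].

*Proof.* We show that the feasible points of a scheme with $R<1$ yield certificates of unsatisfiability. For $w\in\{-1,1\}^L$, let $\Phi_w$ be the conjunction of the clauses $j$ with $w_j=1$. The disturbance $w_0=w$ gives
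$$x_1=(0,2,0,w,0,u_0),\qquad x_2=(0,0,2,w_1,w,u_1),$$
where $w_1$ in $x_2$ denotes the disturbance at time $1$.

*1) Satisfiable formulas give safe states.* Suppose that $\sigma\in\{-1,1\}^m$ satisfies $\Phi_w$, where $1$ means true. Take $z_0=(0,2,0,2w,0,u_0)$ and $v_0=2\sigma$, followed by zero inputs. Then $x_1-z_0\in\mathcal E$, $z_1=(0,0,2,0,2w,2\sigma)$ and $z_i=0$ for $i\ge2$.

Throughout the tube, $\|x\|_\infty\le3$. At all stages other than $1$, we have $a''=0$. At stage $1$, a clause outside $\Phi_w$ has $d'_j\le-1$, and a clause in $\Phi_w$ has $C_j(q)=2$. Hence $\bar c(z_i)\le-1$ for all $i$, and $x_1\in\mathcal S$.

*2) Wrong assignments violate the constraints.* Let $\sigma(u)$ make variable $i$ true exactly when the $i$th component of $u$ is positive. Suppose that $\sigma(u_1)$ falsifies a clause $j$ of $\Phi_w$. Then $C_j(u_1)\le0$, and
$$\ell(x_2)\ge\min\{1,\ 1,\ 1-C_j(u_1)\}=1.$$

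*3) Certificates.* Suppose that a scheme has $R<1$ and a test of size $P(m)$. We claim that $\Phi_w$ is unsatisfiable if and only if the test accepts some $u$ for which $\sigma(u)$ falsifies $\Phi_w$.

If $\Phi_w$ is unsatisfiable, any accepted $u$ has this property, and one exists. Conversely, suppose that $\Phi_w$ is satisfiable and that $u$ is accepted. Then $x_1\in\mathcal S$ by part 1). For the proposal $p_1=u$, the unique solution of (1) is $u_1=u$. Since $R<1$, part 2) shows that $\sigma(u)$ satisfies $\Phi_w$.

The claim gives a nondeterministic circuit of polynomial size that recognises the unsatisfiable 3-CNF formulas on $m$ variables. If such schemes existed for all but finitely many $m$, this coNP-complete language would lie in NP/poly. ∎

**Remark 2.** The hardness does not come from states near the boundary of $\mathcal S$. In the maximum norm, $c_x$ is 1-Lipschitz and $A$ is nonexpansive. The inputs in part 1) therefore show that the whole ball of radius $1/2$ around $x_1$ lies in $\mathcal S$.

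**Remark 3.** Theorems 1 to 3 concern the cost (1). They do not cover schemes that add an exact penalty on the slacks to the cost [11]. Such schemes can reproduce the two-step solution, but their guarantee rests on optimality for the modified cost, whereas the guarantee of the multiobjective scheme holds for every feasible point.

## 6 Numerical Example

Consider (8) with $r=0.1$, $x_0=3.2$, $N=22$, $\Delta_i=10^{-3}i$ and $\alpha_f=10^6$. Let $p_k\equiv0$, $w_0=-1$ and $w_1=1$. For this system, the input of a plan at $x$ is $z_1-x$.

Every plan at $x_0$ has $z_i\ge2.2-0.1i$, and equality minimises all slacks at once. Both schemes of [1] therefore apply $u_0=-1.1$ and reach $x_1=1.1\in\mathcal S$.

The two-step scheme now enforces $|z_1|\le0.099$, so $|x_2|\le1.099$ and the state stays safe.

In the multiobjective scheme, the warmstart has value at least $\sum_{i=0}^{20}(2-0.1i)=21$. Hence $\beta_1\ge21$ for every $c_\alpha\in[0,1)$. The trajectory $z_i=[1.2-0.1i]_+$ gives a plan at $x_1$ with value below $7$ and input $0$. The scheme therefore applies $u_1=0$, and $x_2=2.1$ violates the constraint by $1$.

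By Theorem 1, a convergent convex redesign can reduce the worst-case relapse to $6-4\sqrt2-0.1\approx0.243$ and no further. Adding (13) reduces it to zero.

## 7 Conclusion

Replacing the slack minimisation of a robust PCBF by a warmstart decrease constraint preserves convergence, but the state may leave the safe set after reaching it. With the safety filter cost, no jointly convex formulation chosen before the measurement avoids this, even for a scalar integrator. Within that class, the factor $1$ in the bound $R\le h(x_0)$ of the multiobjective scheme cannot be improved in general. Linear programming duality removes the relapse for polyhedral problems. For nonconvex state constraints, formulations with polynomial-size feasibility tests cannot improve that factor in general either, unless the polynomial hierarchy collapses.

## References

[1] A. Didier and M. N. Zeilinger. A multiobjective approach to robust predictive control barrier functions for discrete-time systems. arXiv:2503.19485, 2025.

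[2] K. P. Wabersich and M. N. Zeilinger. Predictive control barrier functions: Enhanced safety mechanisms for learning-based control. *IEEE Transactions on Automatic Control*, 68(5), 2023.

[3] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3), 1999.

[4] D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings. On the inherent robustness of optimal and suboptimal nonlinear MPC. *Systems & Control Letters*, 106, 2017.

[5] A. Didier, A. Zanelli, K. P. Wabersich, and M. N. Zeilinger. Predictive stability filters for nonlinear dynamical systems affected by disturbances. arXiv:2401.11183, 2024.

[6] E. Milios, K. P. Wabersich, F. Berkel, and L. Schwenkel. Stability mechanisms for predictive safety filters. arXiv:2404.05496, 2024.

[7] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger. Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems. arXiv:2603.29560, 2026.

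[8] D. Bertsimas, D. A. Iancu, and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research*, 35(2), 2010.

[9] D. A. Iancu and N. Trichakis. Pareto efficiency in robust optimization. *Management Science*, 60(1), 2014.

[10] M. Baes, M. Diehl, and I. Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Transactions on Automatic Control*, 53(8), 2008.

[11] E. C. Kerrigan and J. M. Maciejowski. Soft constraints and exact penalty functions in model predictive control. In *UKACC International Conference on Control*, 2000.

[12] A. Clark. A semi-algebraic framework for verification and synthesis of control barrier functions. arXiv:2209.00081, 2022.

[13] M. E. Villanueva and B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[14] N. Megiddo and C. H. Papadimitriou. On total functions, existence theorems and computational complexity. *Theoretical Computer Science*, 81(2), 1991.

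[15] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26(3), 1983.

[16] D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41(2), 2005.
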